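# Relaxing the Low-Rank Mechanism: Pure Privacy Costs O(log(2/ε)) for Population Queries on Poisson Counts with ℓ₂-Bounded Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Low-Rank Mechanism of Yuan et al. may replace a workload of linear queries by a nearby one, saving noise at the cost of a bias that grows with the Euclidean norm of the data. We ask whether any private mechanism makes this trade better. We study independent Poisson counts whose unknown mean vector lies in a Euclidean ball, a box, or a similar quadratically convex set, with privacy budget $\epsilon\le1$.

Under concentrated privacy, the best relaxed decomposition with Gaussian noise is minimax optimal within a factor 44, for every workload. Our main result concerns pure $\epsilon$-differential privacy. For estimating the population answers, a new nonlinear mechanism matches the Gaussian error up to a factor $O(\log(2/\epsilon))$, which is tight in the worst case. The factor is independent of the number of queries, the domain size and the sample size. In contrast, every pure mechanism that adds data-independent noise to a linear map can lose a factor $\Omega(\sqrt m)$ on $m$ queries. We do not know how to run the new mechanism in polynomial time.

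## 1. INTRODUCTION

A batch of $m$ linear queries over $n$ unit counts $x$ is described by an $m\times n$ workload matrix $W$. The Low-Rank Mechanism (LRM) [20] writes $W=BL$, perturbs $Lx$, and multiplies the result by $B$. Its authors also propose a *relaxation*, in which $BL$ only approximates $W$. Their Theorem 3 bounds the resulting error by a noise term plus a multiple of $\sum_jx_j^2$.

The relaxation was introduced to obtain compact decompositions. It also raises a question about optimality. Private query release is usually studied under a bound on the number of records, and there nonlinear methods improve greatly on linear ones [16, 17]. Suppose that we bound the Euclidean norm instead. Is relaxing the workload then the best that can be done?

We answer this question for sampled data. Each $x_j$ is Poisson with an unknown mean $\lambda_j$, and the bound is placed on $\lambda$. The *sample answers* are $Wx$ and the *population answers* are $W\lambda$. The means may be far below one, so sparse databases are covered.

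Consider a survey with $m$ yes/no questions, one query per question, and one unit count for each of the $n=2^m$ response patterns. The bound $\|\lambda\|_2\le N/\sqrt n$ allows about $N$ respondents, drawn from any distribution at bounded $\chi^2$-divergence from uniform. Take $\epsilon=1$ and $N=m^{3/2}$. Gaussian noise, which gives only concentrated privacy, estimates the population answers with total squared error $O(m^{5/2})$. Under pure privacy, adding data-independent noise to a linear map costs $\Omega(m^3)$, however the map and the noise are chosen. Our mechanism attains $O(m^{5/2})$ under pure privacy, and it closes the corresponding gap for every workload.

Let $G$ be the value of the relaxed decomposition program in Section 4. For $\epsilon\le1$ and the classes of means defined in Section 3.2, we prove the following.

1. Under concentrated privacy, the optimal error is between $G/44$ and $G$, for either kind of answer (Theorem 1).
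2. For population answers, $(\epsilon,\delta)$-privacy also requires error $\Omega(G)$ when $\delta\le\sqrt\epsilon/(1+N)$. Here $N$ is the largest expected sample size (Theorem 2).
3. For population answers, pure privacy is achievable with error $O(G\log(2/\epsilon))$ (Theorem 4). Some workloads require the logarithm (Theorem 5).

For constant $\epsilon$, one convex program therefore determines the optimal population error under all three privacy notions, up to constant factors. The main tool converts any Gaussian factorization mechanism into a pure one (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 analyzes the relaxation, and Section 5 constructs the pure mechanism. Section 6 returns to the survey example, and Section 7 concludes. All proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Factorization Mechanisms

The matrix mechanism [13] and LRM [20] optimize a factorization for the given workload. The journal version of LRM [21] includes Gaussian noise. Laplace factorizations can be asymptotically worse than Gaussian ones, even for prefix sums [1, 2].

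For worst-case databases of $N$ records, Nikolov, Talwar and Zhang [17] give mechanisms that are optimal up to polylogarithmic factors. They bound the gap between pure and approximate privacy by a polylogarithm of $m$ and $n$, which is polynomial in $m$ in our example. For approximate privacy, Nikolov [16] obtains the ratio $O(\log N\,(\log n\log(1/\delta))^{1/4})$ in root mean squared error. Our ratios have no dependence on $m$, $n$ or $N$. They concern different classes of data, and do not improve these worst-case bounds.

Edmonds, Nikolov and Ullman [8] prove that factorization is optimal for sufficiently large databases, and that approximate factorization is nearly optimal in the non-interactive local model. Nikolov and Tang [18] treat unbiased mechanisms. We use their observation that a private output's covariance controls the sensitivity of its mean. Our lower bounds allow bias and hold at every sample size.

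Theorem 1 is a private counterpart of the theorem of Donoho, Liu and MacGibbon [6] on linear estimation over quadratically convex sets. Its proof uses a prior that is a bounded function of correlated Gaussians, a device familiar from Grothendieck-type inequalities.

### 2.2 Mechanisms for Pure Privacy

Hardt and Talwar [10] introduce the $K$-norm mechanism and the packing argument used in Section 6. Haghtalab, Roughgarden and Shetty [9] study query release when the data have bounded density relative to a public distribution, with bounds in terms of VC dimension. Nearly optimal pure estimators are known for particular families, including distributions of bounded covariance [11] and Gaussians [12]. General conversion from approximate to pure privacy [14] needs $\log(1/\delta)$ to grow with the output dimension. We know of no earlier dimension-free comparison that holds workload by workload.

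Our construction combines the exponential mechanism [15], iterative recentering [3, 11], and clipped linear functionals analyzed by a change of measure, as in the work of Catoni and Giulini [5]. Its additional ingredient is to keep every iterate close to an exact Gaussian release in transportation distance.

## 3. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $w_j,a_j,l_j$ for the columns of $W,A,L$. The letters $c,C$ denote positive absolute constants. Throughout, $W\ne0$ and $0<\epsilon\le1$.

### 3.1 Differential Privacy

A database is a vector $x\in\mathbb N^n$. Its neighbors are obtained by adding or removing one record. Let $P,P'$ be the output laws of a mechanism on any two neighbors.

- The mechanism is *$(\epsilon,\delta)$-private* if always $P(S)\le e^\epsilon P'(S)+\delta$. It is *pure* if this holds with $\delta=0$ [7].
- It has *concentrated privacy* if its Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\epsilon^2/2$ for all $\alpha>1$.

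Pure privacy implies concentrated privacy. So does adding $N(0,\epsilon^{-2}I)$ to a statistic of Euclidean sensitivity one [4]. Privacy is always required for all databases. The sampling model is used only to measure accuracy.

### 3.2 Batch Queries on Sampled Counts

DEFINITION 1. *A compact set $\Lambda\subset[0,\infty)^n$ is admissible if it contains a strictly positive vector, is closed under decreasing coordinates toward zero, and has a convex set of squares $\{(\lambda_1^2,\dots,\lambda_n^2):\lambda\in\Lambda\}$.*

Admissible sets are convex, because a mean is at most the corresponding root mean square. Examples are the nonnegative parts of weighted $\ell_s$ balls with $2\le s\le\infty$. The $\ell_1$ ball is not admissible. We fix a public admissible $\Lambda$ and put $N=\max_{\lambda\in\Lambda}\sum_j\lambda_j$.

The counts $x_j\sim\mathrm{Poisson}(\lambda_j)$ are independent. Set $\iota=0$ for population answers and $\iota=1$ for sample answers. The error of a mechanism $M$ is

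$$\mathrm{err}(M)=\sup_{\lambda\in\Lambda}\mathbb E\,\big|M(x)-W\lambda-\iota W(x-\lambda)\big|^2 .$$

Its infima under pure, concentrated and $(\epsilon,\delta)$-privacy are denoted by $\mathrm{OPT}_{\rm pure}$, $\mathrm{OPT}_{\rm conc}$ and $\mathrm{OPT}_\delta$.

### 3.3 Entropy and Transport

Let $\mathcal W_2$ be the quadratic transportation distance. For a probability measure $Q$ and a Gaussian $\nu$ with identity covariance, Talagrand's inequality [19] and the Gibbs variational inequality state that

$$\mathcal W_2(Q,\nu)^2\le2\,\mathrm{KL}(Q\|\nu),\qquad \mathbb E_Qf\le \mathrm{KL}(Q\|\nu)+\ln\mathbb E_\nu e^f. \tag{1}$$

## 4. WORKLOAD RELAXATION

Let $L$ have columns of norm at most one, and let $g$ be standard Gaussian. The mechanism $B(Lx+g/\epsilon)$ has concentrated privacy, whether or not $BL=W$. Its error is the sum of the noise variance, the squared bias and the sampling variance. This leads to the following program, in which the inner dimension is free:

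$$G=\inf_{B,L:\ |l_j|\le1}\ \Big\{\frac{\mathrm{tr}(B^TB)}{\epsilon^2}+\max_{\lambda\in\Lambda}|(W-BL)\lambda|^2+\max_{\lambda\in\Lambda}\sum_j\lambda_j|Bl_j-\iota w_j|^2\Big\}. \tag{2}$$

For the Euclidean ball of radius $R$, the middle term is within a factor two of $R^2\|W-BL\|_{\rm op}^2$. The spectral norm thus takes the place of the Frobenius tolerance in [20].

In the variables $A=BL$ and $\Gamma=BB^T/\epsilon^2$, the program is convex, with constraints

$$a_ja_j^T\preceq\epsilon^2\Gamma\qquad(1\le j\le n). \tag{3}$$

Conversely, a pair satisfying (3) gives the decomposition $B=\epsilon\Gamma^{1/2}$, $L=B^\dagger A$.

### 4.1 Optimality Analysis

Any private mechanism can be turned into a decomposition. Roughly speaking, the column $a_j$ is the average effect on the output of one extra record in cell $j$.

THEOREM 1. *For every workload and admissible class, and for both kinds of answers,*
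$$G/44\le \mathrm{OPT}_{\rm conc}\le G .$$

A small probability of privacy failure does not change the order of the lower bound.

THEOREM 2. *For every workload and admissible class, with population answers and $\delta\le\sqrt\epsilon/(1+N)$, we have $\mathrm{OPT}_\delta\ge cG$.*

## 5. A PURE MECHANISM

When $Lx+g$ is released, the privacy loss for cell $j$ is essentially $\langle l_j,g\rangle$. It is small for most cells, but pure privacy must bound it for all cells and all outputs. We enforce this by clipping, and then show that clipping barely moves the output.

Fix a public vector $q$ with positive entries, and write

$$h_j=q_j+\lambda_j^2/q_j .$$

The mechanism uses $q$. The numbers $h_j\ge2\lambda_j$ appear only in the analysis.

For an estimate $\theta$ of $Lx$, let $d_\sigma(\theta)$ be the infimum of $(\mathbb E|\xi|^2)^{1/2}$ over all couplings in which

$$\theta=Lx+\sigma g+\xi,\qquad g\sim N(0,I)\text{ independent of }x .$$

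This measures how far $\theta$ is from a Gaussian release with noise level $\sigma$.

### 5.1 Reducing the Noise Level

Given thresholds $\tau_j\ge0$, let $\chi_j(y)$ be $\langle l_j,y\rangle$ clipped to $[-\tau_j,\tau_j]$. With $Y\sim N(0,17I)$, define

$$r_j(y)=(|\langle l_j,y\rangle|-\tau_j)_+,\qquad \rho_j=e^{2r_j}-1,\qquad \kappa_j=\big(\mathbb E\rho_j(Y)^2\big)^{1/2},$$

$$P(y)=\sum_j\frac{q_j}{2\kappa_j}\rho_j(y)^2 .$$

Zero columns are omitted from all such sums.

**Algorithm 1** Refine$(x,\theta;L,\tau)$

1. Draw $y$ with density proportional to
$$\exp\Big(-\tfrac12|y|^2-\langle y,\theta\rangle+\sum_jx_j\chi_j(y)-P(y)\Big).$$
2. Return $\theta'=\theta+y$.

Without clipping and the penalty $P$, the output would be exactly $Lx+g$, whatever $\theta$ is. The earlier estimate $\theta$ serves to keep $y$ in the region where little is clipped.

LEMMA 1. *For fixed $\theta$, a record in cell $j$ changes the log-density of $\theta'$ by at most $2\tau_j$. Moreover,*
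$$d_1(\theta')\le5\,d_4(\theta)+\Big(6\sum_j\kappa_jh_j\Big)^{1/2}.$$

We start at a very high noise level and refine repeatedly. Earlier errors are multiplied by five in each round, but the clipping error decreases doubly exponentially toward the earlier rounds.

LEMMA 2. *Suppose that $|l_j|\le1/6$ and $u_j\ge3$ for all $j$. There is a mechanism $\mathrm{Cascade}(x;L,u)$ for which a record in cell $j$ changes output probabilities by a factor of at most $\exp(17u_j|l_j|)$. For every $\lambda$, its output satisfies*
$$d_1(\theta)^2\le144\sum_jh_j|l_j|\,e^{-u_j^2/4}.$$

### 5.2 General Decompositions

The discrepancy in Lemma 2 could concentrate in the directions that $B$ magnifies most. We therefore split the noise covariance into spectral blocks. The blocks are wide enough that each cell spends most of its budget on a constant number of them.

**Algorithm 2** Pure release of $Ax$, where $A=BL$, $|l_j|\le1$, and $0<\eta\le1$

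1. Set $K=(85/(\eta\epsilon))^2$, $t=\sqrt{12\ln K}$ and $\ell=\epsilon/(85t)$.
2. Set $\Gamma=BB^T/\ell^2+\eta\sum_jq_ja_ja_j^T$, and work in its range.
3. For $b\in\mathbb Z$, let $\Pi_b$ be the spectral projection of $\Gamma$ for the interval $(K^{b-1},K^b]$.
4. Let $L_b$ have columns $l_{jb}=\Gamma^{-1/2}\Pi_ba_j$ if $K^b>\eta^2|a_j|^2$, and $l_{jb}=0$ otherwise.
5. In each nonzero block, compute $\theta_b=\mathrm{Cascade}(x;L_b,u_b)$, where $u_{jb}=t\sqrt{\ell/|l_{jb}|}$.
6. Return $\sum_b\Gamma^{1/2}\theta_b$.

THEOREM 3. *Algorithm 2 satisfies pure $\epsilon$-differential privacy. On Poisson counts with any mean vector $\lambda$, its output $M(x)$ satisfies*
$$\mathbb E|M(x)-Ax|^2\le C\ln\!\Big(\frac2{\eta\epsilon}\Big)\frac{\mathrm{tr}(B^TB)}{\epsilon^2}+14\eta\sum_j|a_j|^2\Big(q_j+\frac{\lambda_j^2}{q_j}\Big).$$

On an admissible class, a suitable $q$ makes the last sum comparable to the worst-case sampling variance. This gives the main result.

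THEOREM 4. *For every workload and admissible class, with population answers,*
$$G/44\le\mathrm{OPT}_{\rm pure}\le C\ln(2/\epsilon)\,G .$$
*Consequently, $\mathrm{OPT}_{\rm pure}$ is within a factor $O(\ln(2/\epsilon))$ of $\mathrm{OPT}_{\rm conc}$, and of $\mathrm{OPT}_\delta$ when $\delta\le\sqrt\epsilon/(1+N)$.*

*For sample answers, the displayed bounds hold with $\ln(2/\epsilon)$ replaced by $\ln(2(1+S/G)/\epsilon)$, where $S=\max_{\lambda\in\Lambda}\sum_j\lambda_j|w_j|^2$.*

## 6. COMPARISON ON A SURVEY WORKLOAD

The example from the introduction shows that both the logarithm and the nonlinearity are necessary. Call a mechanism *additive* if it outputs $Ax+Z$, for a fixed matrix $A$ and noise $Z$ independent of $x$. This includes exact and relaxed LRM, the matrix mechanism, and the $K$-norm mechanism.

THEOREM 5. *Let the columns of $W$ be the $n=2^m$ vectors in $\{\pm1\}^m$, let $\Lambda=\{\lambda\ge0:|\lambda|\le N/\sqrt n\}$, and consider population answers.*

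*(a) If $N=m/\epsilon^2$ and $m$ is sufficiently large in terms of $\epsilon$, then $\mathrm{OPT}_{\rm pure}\ge c\ln(2/\epsilon)\,G$.*

*(b) If $\epsilon=1$ and $N=m^{3/2}$, then $\mathrm{OPT}_{\rm pure}=O(m^{5/2})$, whereas every pure additive mechanism has error $\Omega(m^3)$.*

## 7. CONCLUSION

For Poisson counts with means in an admissible class, the best relaxed decomposition with Gaussian noise is optimal up to a constant under concentrated privacy. For population answers, the same program determines the optimal pure error up to a factor $O(\log(2/\epsilon))$, although additive mechanisms cannot always reach it.

Our constants are large, and the density in Algorithm 1 need not be log-concave. Finding a polynomial-time mechanism with the guarantee of Theorem 3 remains open.

# APPENDIX

## A. PROOFS

### Theorem 1

PROOF. The upper bound is given by the Gaussian mechanism of Section 4.

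For the lower bound, let $\mathcal S$ be the set of matrices $\Sigma\succeq0$ with $(\sqrt{\Sigma_{jj}})_j\in\Lambda$. By admissibility it is compact and convex, and it contains $\lambda\lambda^T$ for every $\lambda\in\Lambda$. For $(\Sigma,\mu)\in\mathcal S\times\Lambda$ and $(A,\Gamma)$ satisfying (3), put

$$F=\mathrm{tr}\,\Gamma+\|(W-A)\Sigma^{1/2}\|_F^2+\sum_j\mu_j|a_j-\iota w_j|^2 .$$

This function is convex in $(A,\Gamma)$ and affine in $(\Sigma,\mu)$. Sion's minimax theorem gives $G\le\sup_{\Sigma,\mu}\inf_{A,\Gamma}F$. We therefore fix $(\Sigma,\mu)$ and a mechanism $M$ of finite error $\mathcal R$, and construct a feasible pair with $F\le44\mathcal R$.

*Notation.* Let $\bar M(x)$ and $V(x)$ be the mean and covariance of the output on database $x$. Let $\Delta_j(x)$ be the change in $\bar M$ when a record is added to cell $j$, and put $f(\lambda)=\mathbb E_\lambda\bar M(x)$. The function $\bar M$ is square integrable at a strictly positive mean vector. By Cauchy–Schwarz, the series defining $f$ therefore converges absolutely for every $\lambda$. Differentiating it gives $\partial_jf=\mathbb E_\lambda\Delta_j$.

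*The prior.* Write $\Sigma_{ij}=\sigma_i\sigma_j\langle v_i,v_j\rangle$, with unit vectors $v_j$ and $\sigma\in\Lambda$. For a standard Gaussian vector $\zeta$, set

$$\zeta_j=\langle v_j,\zeta\rangle,\qquad \lambda_j=\frac{\mu_j}2+\frac{\sigma_j}4(1+\sin\zeta_j).$$

Then $\mu/2\le\lambda\le(\mu+\sigma)/2$, so $\lambda\in\Lambda$. Put $b=f(\lambda)-W\lambda$ and $\phi(x)=\bar M(x)-\iota Wx$. Averaging the bias–variance decomposition over the prior gives

$$\mathbb E|b|^2+\mathbb E|\phi-\mathbb E_\lambda\phi|^2+\mathbb E\,\mathrm{tr}V(x)\le\mathcal R. \tag{4}$$

Note that $\mathbb E\cos\zeta_j=e^{-1/2}$. Define

$$a_j=\sqrt e\;\mathbb E[\cos\zeta_j\,\Delta_j(x)],\qquad \Gamma=2e\,\mathbb EV(x).$$

*Feasibility.* The $\chi^2$-divergence between neighboring output laws is at most $e^{\epsilon^2}-1\le2\epsilon^2$. Cauchy–Schwarz gives $\Delta_j(x)\Delta_j(x)^T\preceq2\epsilon^2V(x)$, and Jensen's inequality then gives (3).

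*Bias.* Gaussian integration by parts yields

$$\mathbb E[b\,\zeta^T]=\sum_j\frac{\sigma_j}4\,\mathbb E[\cos\zeta_j(\partial_jf-w_j)]\,v_j^T=\frac1{4\sqrt e}\sum_j\sigma_j(a_j-w_j)v_j^T .$$

By Bessel's inequality,

$$\|(W-A)\Sigma^{1/2}\|_F^2\le16e\,\mathbb E|b|^2. \tag{5}$$

*Sampling variance.* Given $\lambda$, the variables $(x_j-\lambda_j)/\sqrt{\lambda_j}$ with $\lambda_j>0$ are orthonormal. Also $\mathbb E_\lambda[(x_j-\lambda_j)\phi]=\lambda_j(\partial_jf-\iota w_j)$. Bessel's inequality gives

$$\sum_j\lambda_j|\partial_jf-\iota w_j|^2\le\mathbb E_\lambda|\phi-\mathbb E_\lambda\phi|^2 .$$

Since $a_j-\iota w_j=\sqrt e\,\mathbb E[\cos\zeta_j(\partial_jf-\iota w_j)]$ and $\mu_j\le2\lambda_j$, we obtain

$$\sum_j\mu_j|a_j-\iota w_j|^2\le2e\,\mathbb E|\phi-\mathbb E_\lambda\phi|^2. \tag{6}$$

Together, (4)–(6) give $F\le16e\mathcal R\le44\mathcal R$. □

### Theorem 2

PROOF. Let $D=|W\lambda^*|$ be the maximum of $|W\lambda|$ over $\Lambda$. Projecting the output onto the ball of radius $D$ preserves privacy and does not increase the error. We may thus assume $|M|\le D$. Keep the notation of the previous proof. Inequalities (4)–(6) did not use privacy and remain valid.

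*A bound on $D$.* Put $s=(1+N)^{-1/2}$. The $\chi^2$-divergence of the Poisson law with mean $(1-s)\lambda^*$ from the one with mean $\lambda^*$ is at most $e^{s^2N}-1\le e-1$. The values of $f$ at these two points thus differ by at most $\sqrt{(e-1)\mathcal R}$. Each has bias at most $\sqrt{\mathcal R}$. Hence $sD\le(2+\sqrt{e-1})\sqrt{\mathcal R}$, and

$$D^2\le12(1+N)\mathcal R .$$

*Splitting $A$.* Let $p,p'$ be the output densities, with respect to a common measure, before and after a record is added to cell $j$ of $x$. Let $\tilde p$ be $p'$ clipped to $[e^{-\epsilon}p,e^\epsilon p]$. Then $|\tilde p-p|\le2\epsilon p$ and $\int|p'-\tilde p|\le2\delta$. Write

$$\Delta_j(x)=\int(y-\bar M(x))(\tilde p-p)+\int(y-\bar M(x))(p'-\tilde p).$$

The first vector, say $z$, satisfies $zz^T\preceq4\epsilon^2V(x)$. The second has norm at most $4D\delta$. Accordingly $A=A'+A''$, where $(A',4e\,\mathbb EV)$ satisfies (3) and the columns of $A''$ have norm at most $\beta=7D\delta$. The assumption on $\delta$ gives

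$$N\beta^2/\epsilon\le588\,\mathcal R .$$

*Restoring feasibility.* The nuclear norm of $A''\Sigma^{1/2}$ is at most $\sum_j\sigma_j\beta\le N\beta$. Let $\Pi$ project onto its left singular vectors with singular values above $\beta/\epsilon$. Then

$$\mathrm{rank}\,\Pi\le N\epsilon,\qquad \|(I-\Pi)A''\Sigma^{1/2}\|_F^2\le N\beta^2/\epsilon .$$

The pair $\tilde A=A'+\Pi A''$, $\tilde\Gamma=8e\,\mathbb EV+2\beta^2\Pi/\epsilon^2$ satisfies (3), and $\mathrm{tr}\,\tilde\Gamma=O(\mathcal R)$. Furthermore, $A-\tilde A=(I-\Pi)A''$ and $\sum_j\mu_j|a_j-\tilde a_j|^2\le N\beta^2$. By (5), (6) and the triangle inequality, $F=O(\mathcal R)$ at this pair. □

### Lemma 1

PROOF. A record in cell $j$ changes the exponent by at most $\tau_j$. It therefore changes the logarithm of the normalizing constant by at most $\tau_j$ as well. This proves the first claim.

For the second, take any coupling $\theta=Lx-4g+\xi$, with $g$ standard Gaussian and independent of $x$, and with $\mathbb E|\xi|^2<\infty$. Condition on $(x,g,\xi)$. Let $Q$ be the law of $y$, let $\nu=N(4g,I)$, and put

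$$U(y)=\sum_jx_j\big(\chi_j(y)-\langle l_j,y\rangle\big)-P(y).$$

Then $dQ/d\nu$ is proportional to $\exp(U(y)-\langle\xi,y\rangle)$. This exponent is bounded above by an affine function of $|y|$, so $J=\mathrm{KL}(Q\|\nu)$ is finite.

Apply Jensen's inequality to the normalizing constant, and then both parts of (1):

$$\begin{aligned}
J&\le\mathbb E_QU-\mathbb E_\nu U+|\xi|\,|\mathbb E_Qy-\mathbb E_\nu y|\\
&\le\tfrac12\big(J+\ln\mathbb E_\nu e^{2U}\big)-\mathbb E_\nu U+|\xi|\sqrt{2J}.
\end{aligned}$$

Since $|\xi|\sqrt{2J}\le J/4+2|\xi|^2$, it follows that

$$J\le2\ln\mathbb E_\nu e^{2U}-4\,\mathbb E_\nu U+8|\xi|^2. \tag{7}$$

Now average over $(x,g,\xi)$. A draw from $\nu$ becomes a vector $Y\sim N(0,17I)$ that is *independent of $x$*. For fixed $y$, the Poisson moment generating function gives

$$\mathbb E_xe^{2U(y)}\le\exp\sum_j\Big(\lambda_j\rho_j(y)-\frac{q_j}{\kappa_j}\rho_j(y)^2\Big)\le\exp\sum_j\frac{\kappa_j\lambda_j^2}{4q_j}.$$

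Because $r_j\le\rho_j/2$, we also have $-\mathbb EU(Y)\le\frac12\sum_j\kappa_j(\lambda_j+q_j)$. Substitute these bounds in (7), using concavity of the logarithm and $2\lambda_j\le h_j$. The result is

$$\mathbb EJ\le3\sum_j\kappa_jh_j+8\,\mathbb E|\xi|^2 .$$

By (1), conditionally on $(x,g,\xi)$ we can couple $y-4g$ to a standard Gaussian $g'$ with mean squared distance at most $2J$. The conditional law of $g'$ is always the same, so $g'$ is independent of $x$. Since $\theta'=Lx+(y-4g)+\xi$,

$$d_1(\theta')\le(2\mathbb EJ)^{1/2}+(\mathbb E|\xi|^2)^{1/2}\le\Big(6\sum_j\kappa_jh_j\Big)^{1/2}+5(\mathbb E|\xi|^2)^{1/2}.$$

Taking the infimum over the initial coupling completes the proof. □

### Lemma 2

PROOF. If $L=0$, output a standard Gaussian. Otherwise put

$$s_j=\sqrt{17}\,|l_j|,\qquad \Theta=\sum_jh_j|l_j|e^{-u_j^2/4}.$$

Let $\Theta_0$ be the same sum with $q_j$ in place of $h_j$. It is public, and $0<\Theta_0\le\Theta$.

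*Initialization.* For an integer $I$, let $T=2^I$. Let $Z$ have density proportional to $e^{-\psi(|z|)}$, where $\psi(r)=r^2/2$ for $r\le T$ and $\psi(r)=Tr-T^2/2$ otherwise. Put $\theta_I=Lx+4^IZ$. Since $\psi$ is $T$-Lipschitz, the privacy loss for cell $j$ is at most $2^{-I}|l_j|$.

The unnormalized density is Gaussian on $|z|\le T$ and is at most $e^{-T|z|/2}$ outside. A coupling that leaves the common mass in place therefore shows that the squared $\mathcal W_2$ distance from $Z$ to a standard Gaussian is $O(e^{-T^2/4})$. The implied constant depends only on the dimension. We can thus fix $I$, using public quantities only, so that

$$5^Id_{4^I}(\theta_I)\le\sqrt{\Theta_0}.$$

*Refinement.* For $i=I-1,\dots,0$, set

$$\theta_i=4^i\,\mathrm{Refine}\big(x,4^{-i}\theta_{i+1};\,4^{-i}L,\ (2^{-i}u_js_j)_j\big),$$

and output $\theta_0$. Conditional densities multiply. By Lemma 1, the total privacy loss for cell $j$ is at most

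$$2^{-I}|l_j|+\sum_{i<I}2^{1-i}u_js_j\le4u_js_j\le17u_j|l_j| .$$

*Accuracy.* Let $\varphi$ be the standard normal density. Suppose that $X\sim N(0,s^2)$, $r=(|X|-us)_+$ and $4s\le u$. The inequality $e^{2r}-1\le2re^{2r}$ gives

$$\mathbb E(e^{2r}-1)^2\le8s^2\int_0^\infty z^2e^{4sz}\varphi(u+z)\,dz\le4s^2e^{-u^2/2}.$$

In round $i$, this applies with $s=4^{-i}s_j$ and $u=2^iu_j$. The corresponding $\kappa_j$ is at most $2\cdot4^{-i}s_j\exp(-4^iu_j^2/4)$.

Write $D_i=d_{4^i}(\theta_i)$. Since $u_j\ge3$ and $4^i-1\ge3i$, Lemma 1 gives, after rescaling,

$$D_i\le5D_{i+1}+2^ie^{-27i/8}\big(12\sqrt{17}\,\Theta\big)^{1/2}.$$

Therefore

$$D_0\le\sqrt{\Theta_0}+\big(12\sqrt{17}\,\Theta\big)^{1/2}\sum_{i\ge0}\big(10e^{-27/8}\big)^i\le12\sqrt\Theta .\qquad\square$$

### Theorem 3

PROOF. Ignore zero columns of $A$, and put $H=\sum_jh_j|a_j|^2$. We have $K\ge85^2$, $3\le t\le\sqrt K$ and $\ell\le1/6$. In particular,

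$$1/(\eta\ell)=t\sqrt K\le K. \tag{8}$$

From $a_ja_j^T\preceq BB^T\preceq\ell^2\Gamma$ we get $|l_{jb}|\le|\Gamma^{-1/2}a_j|\le\ell$. Thus $u_{jb}\ge t$, and Lemma 2 applies in every block.

*Privacy.* Let $b_j$ be the least integer with $K^{b_j}>\eta^2|a_j|^2$. Cell $j$ affects only the blocks $b=b_j+i$ with $i\ge0$. For these, (8) gives

$$|l_{jb}|^2\le|a_j|^2K^{1-b}\le\eta^{-2}K^{1-i}\le\ell^2K^{3-i}.$$

Its total privacy loss is therefore at most

$$\sum_b17t\sqrt{\ell\,|l_{jb}|}\le17t\ell\Big(3+\sum_{i\ge3}K^{-(i-3)/4}\Big)\le85t\ell=\epsilon .$$

*Error within the blocks.* For $z\ge1$ we have $e^{-t^2z/4}\le e^{-t^2/4}/z=K^{-3}/z$. Apply this with $z=\ell/|l_{jb}|$, and use $|l_{jb}|^2\le K^{1-b}|\Pi_ba_j|^2$. Lemma 2 and (8) give

$$\sum_bK^bd_1(\theta_b)^2\le\frac{144}{K^3\ell}\sum_{j,b}h_jK^b|l_{jb}|^2\le\frac{144H}{K^2\ell}\le\eta H .$$

The blocks are orthogonal, so

$$\mathbb E\Big|\sum_b\Gamma^{1/2}(\theta_b-L_bx)\Big|^2\le2\,\mathrm{tr}\,\Gamma+2\eta H\le\frac{2\,\mathrm{tr}(B^TB)}{\ell^2}+4\eta H. \tag{9}$$

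*The discarded part.* The matrix $A^-=A-\sum_b\Gamma^{1/2}L_b$ has columns $a_j^-=\sum_{b<b_j}\Pi_ba_j$. Every unit vector $v$ in the range of $\Pi_b$ satisfies $\sum_jq_j\langle v,a_j\rangle^2\le v^T\Gamma v/\eta\le K^b/\eta$. By Cauchy–Schwarz,

$$|\Pi_bA^-\lambda|^2\le\frac{K^b}\eta\sum_{j:\,b<b_j}\frac{\lambda_j^2}{q_j}.$$

Since $\sum_{b<b_j}K^b\le2\eta^2|a_j|^2$, summing over $b$ gives $|A^-\lambda|^2\le2\eta H$. In addition, $|a_j^-|^2\le K^{b_j-1}|\Gamma^{-1/2}a_j|^2\le\eta^2|a_j|^2$. Hence

$$\mathbb E|A^-x|^2=|A^-\lambda|^2+\sum_j\lambda_j|a_j^-|^2\le3\eta H. \tag{10}$$

Combining (9) and (10) bounds the error by $4\,\mathrm{tr}(B^TB)/\ell^2+14\eta H$. Finally, $\ell^{-2}=O(\epsilon^{-2}\ln(2/(\eta\epsilon)))$. □

### Theorem 4

PROOF. Pure privacy implies concentrated privacy, so the lower bound follows from Theorem 1.

For the upper bound, take a decomposition $A=BL$ whose objective in (2) is at most $2G$. Here $G>0$ because $W\ne0$. Put

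$$S_A=\max_{\lambda\in\Lambda}\sum_j\lambda_j|a_j|^2,\qquad c_j=|a_j|^2+\frac G{2N},$$

and let $q$ maximize $\sum_jc_jq_j$ over $\Lambda$.

Equivalently, $(q_j^2)_j$ maximizes $\sum_jc_j\sqrt{v_j}$ over the convex set of squares. That set contains a positive vector, and the square root has infinite slope at zero. Thus every $q_j$ is positive. First-order optimality gives $\sum_jc_j(\lambda_j^2-q_j^2)/q_j\le0$ for all $\lambda\in\Lambda$. Consequently,

$$\sum_j|a_j|^2h_j\le2\sum_jc_jq_j\le2S_A+G\qquad(\lambda\in\Lambda).$$

Run Algorithm 2 with this $q$. The mean squared distance from $Ax$ to the target is at most $2G$, so it remains to apply Theorem 3.

- For population answers, $S_A\le2G$. Take $\eta=1$.
- For sample answers, $S_A\le2S+4G$. Take $\eta=G/(G+S)$.

In both cases the last term in Theorem 3 is $O(G)$, which proves the upper bounds. The comparisons with $\mathrm{OPT}_{\rm conc}$ and $\mathrm{OPT}_\delta$ follow from Theorems 1 and 2. □

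### Theorem 5

PROOF. Index the cells by $\omega\in\{\pm1\}^m$. The class $\Lambda$ contains the box $[0,N/n]^n$. The decomposition $B=\sqrt m\,I$, $L=W/\sqrt m$ shows that

$$G\le m^2/\epsilon^2+Nm. \tag{11}$$

We use two standard facts.

(i) Any set containing at least half of $\{\pm1\}^m$ contains at least $\frac12e^{m/8}$ points at pairwise Euclidean distance at least $\sqrt m$. This follows from greedy selection and Hoeffding's inequality.

(ii) For large $m$, a pure mechanism cannot have $\frac12e^{m/8}$ disjoint output sets, each of probability at least $1/4$ on some database of at most $m/(10\epsilon)$ records. Otherwise each set would have probability at least $\frac14e^{-m/10}$ on the empty database, and these probabilities would sum to more than one.

*(a)* Choose $\tau$ so that a standard normal variable exceeds it with probability $\epsilon/40$. Then $\tau^2\ge c\ln(2/\epsilon)$. For a sign vector $v$, let $\lambda^v$ equal $N/n$ on the cells with $\langle v,\omega\rangle\ge\tau\sqrt m$, and zero elsewhere. By the central limit theorem, the fraction $\beta$ of such cells lies in $[\epsilon/80,\epsilon/20]$ for large $m$.

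By symmetry, $W\lambda^v=\alpha v$, where $\alpha$ does not depend on $v$ and $\alpha\sqrt m\ge N\beta\tau$. As $v$ ranges over a set given by (i), these answers are at least $N\beta\tau$ apart.

Suppose that the error is at most $(N\beta\tau)^2/16$. Under $\lambda^v$, the output then lies in the open ball of radius $N\beta\tau/2$ around $\alpha v$ with probability at least $3/4$. With probability at least $1/2$, the database has at most $2N\beta\le m/(10\epsilon)$ records. Some database of that size therefore gives the ball probability at least $1/4$, contradicting (ii). Thus $\mathrm{OPT}_{\rm pure}\ge c\tau^2m^2/\epsilon^2$, while (11) gives $G\le2m^2/\epsilon^2$.

*(b)* The upper bound follows from (11) and Theorem 4. Suppose that $Ax+Z$ is pure and has error $\mathcal R\le c_0m^3$, for a sufficiently small constant $c_0$.

Taking $\lambda=0$ gives $\mathbb E|Z|^2\le\mathcal R$. It follows that $|(A-W)\lambda|\le2\sqrt{\mathcal R}$ throughout the box. For a vector $z$, apply this to $N/n$ times the indicator of the cells where $\langle z,a_\omega-\omega\rangle$ is positive, and again where it is negative. For uniform $\omega$, we obtain

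$$\mathbb E_\omega|\langle z,a_\omega-\omega\rangle|\le4|z|\sqrt{\mathcal R}/N .$$

Averaging over a standard Gaussian $z$ yields

$$\mathbb E_\omega|a_\omega-\omega|\le6\sqrt{m\mathcal R}/N\le\sqrt m/8 .$$

At least half of the cells therefore satisfy $|a_\omega-\omega|\le\sqrt m/4$. By (i), at least $\frac12e^{m/8}$ columns $a_v$ are pairwise at least $\sqrt m/2$ apart.

Place $k=\lfloor m/10\rfloor$ records in cell $v$. Since $\mathbb E|Z|^2\le c_0m^3$, the output lies in the open ball of radius $k\sqrt m/4$ around $ka_v$ with probability at least $3/4$. These balls are disjoint, which contradicts (ii). □
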